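\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}

\title{Subquadratic Exact Medoid Identification for Every Distribution\\
via Balanced Sequential Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for the exact Euclidean medoid have relied on assumptions about
the data, such as large gaps between the candidates, a regular density, or low
dimension. We show that it is enough for the data to be a random sample. Given
$n$ independent points from an \emph{arbitrary} distribution on $\R^d$, our
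algorithm finds their exact medoid in time $d^2n^{3/2+o(1)}$ with high
probability. More generally, it takes time $d^2n^{3/2+o(1)}/p$ on any dataset
from which each point has been deleted with probability $p$. In contrast, we
prove that worst-case datasets need time $n^{2-o(1)}$ under the Orthogonal
Vectors hypothesis. The analysis rests on correlation beyond pairs of arms. A
new isolation lemma shows that sampling noise forces the nearly optimal arms to
lie close to a subspace of constant dimension, and Euclidean geometry then
forces them to be few.
\end{abstract}

\section{Introduction}

A medoid summarizes a dataset by one of its own members, and finding one is the
basic step of $k$-medoids clustering. Formally, for $x_1,\dots,x_n\in\R^d$ let
\[
F(x)\triangleq\sum_{j=1}^n\|x-x_j\|,\qquad \theta_i\triangleq F(x_i)/n,\qquad
\Delta_i\triangleq\theta_i-\min_k\theta_k ,
\]
where $\|\cdot\|$ is the Euclidean norm. A medoid is a data point minimizing
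$F$. Brute force finds one in time $O(n^2d)$. For $\ell_1$ and cosine distance
the sums split over coordinates and can all be computed in nearly linear time
(see \cite{IS}). Euclidean distance has no such decomposition.

Bagaria et al.\ \cite{Meddit} treated each point as a bandit arm, which is
pulled by measuring its distance to a random reference point. Baharav and Tse
\cite{BT} then let all arms share their reference points. In their Correlated
Sequential Halving, the noise of arm $i$ is the sub-Gaussian constant
$\rho_i\sigma$ of $\|x_i-x_J\|-\|x^*-x_J\|$, where $x^*$ is the medoid and $J$
is uniform. Up to logarithms, the algorithm needs $\sigma^2\tilde H_2$ pulls.
Here $\tilde H_2=\max_{i\ge2}i\rho_{(i)}^2/\Delta_{(i)}^2$, with the suboptimal
arms sorted by increasing $\Delta_i/\rho_i$.

This quantity can be large even for very simple random data. For $n$ uniform
points on the unit circle, with high probability every $\Delta_i$ is
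$O(\sqrt{\log n/n})$, while $\rho_i\sigma=\Omega(1)$ for a constant fraction of
the arms. Hence $\sigma^2\tilde H_2=\Omega(n^2/\log n)$. So a basic question
remains: can the exact medoid of a sample be found in subquadratic time,
whatever distribution it came from?

\subsection{Contribution}

We answer this question affirmatively. Our algorithm, Balanced Sequential
Elimination, returns a medoid of every input with high probability. On $n$
independent draws from any distribution on $\R^d$ it takes time
$d^2n^{3/2+o(1)}$ (Theorem~\ref{thm:main}). The bound is uniform over
distributions. These may have atoms, heavy tails, or structure at arbitrarily
many scales, and they may depend on $n$. Table~\ref{tab} compares this with
earlier guarantees.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Time & Requirement on the data\\
\midrule
TOPRANK \cite{Toprank} & $\tO(dn^{5/3})$ & regular distribution of the $\theta_i$\\
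TRIMED \cite{Trimed} & $2^{O(d)}n^{3/2}$ & i.i.d., regular density near the medoid\\
Med-dit \cite{Meddit} & $\tO(dn)$ & few small gaps\\
Corr.\ Seq.\ Halving \cite{BT} & $\tO(d(n+\sigma^2\tilde H_2))$ & small $\tilde H_2$\\
This work & $d^2n^{3/2+o(1)}$ & i.i.d.\ from any distribution\\
\bottomrule
\end{tabular}
\caption{Guarantees for the exact Euclidean medoid.}\label{tab}
\end{table}

Much less randomness suffices. An adversary may choose $N$ points, after which
each is deleted with probability $p$. The time is then $d^2N^{3/2+o(1)}/p$.
For $d=N^{o(1)}$, deleting about $N^{0.51}$ random points therefore makes every
instance solvable in truly subquadratic time. Some randomness is necessary
under the Orthogonal Vectors hypothesis (Theorem~\ref{thm:ov}).

\subsection{Theoretical Basis}

In \cite{BT}, the variation of $\|x-x_J\|-\|x'-x_J\|$ is noise that an algorithm
must overcome. When the dataset is itself random, the same variation also helps:
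it makes $F(x)-F(x')$ fluctuate, and so it creates gaps. These gaps are too
small to detect by independent sampling. We exploit them in three steps.

First, we choose reference points that \emph{balance} one another. About $n/h$
of them estimate $F(x)-F(x')$ to within $h\|x-x'\|$, whereas independent
sampling would use $(n/h)^2$.

Second, we study the arms that remain nearly optimal at this resolution. Ties
in many independent directions are unlikely, so the normalized distance vectors
of these arms lie within about $h$ of a subspace of constant dimension. For $s$
such arms, the corresponding $s\times s$ matrix is within squared Frobenius
distance about $sh^2$ of constant rank. Baharav and Tse asked for a tractable
form of correlation beyond pairs of arms, and this is one.

Third, for any $s$ distinct points of $\R^d$, the suitably normalized distance
matrix is at squared Frobenius distance $\Omega(s^2/d)$ from constant rank.
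Hence only about $dh^2$ arms survive. We decrease $h$ from $n^{1/2}$ to
$n^{1/4}$ and evaluate the last $dn^{1/2+o(1)}$ arms exactly.

\subsection{Related Works}

Besides the algorithms in Table~\ref{tab}, gap-dependent bounds are known for
$k$-medoids \cite{BanditPAM} and for general correlated arms \cite{Saad}. In
the plane, Har-Peled, Jones and Rahul \cite{HJR} find the medoid in nearly
linear time when few of the points are in convex position. Sampling gives a
$(1+\epsilon)$-approximate medoid of any metric from $O(n/\epsilon^2)$ distances
\cite{Indyk}. Multipole methods \cite{GR} reach high precision at a cost
exponential in $d$. We know of no earlier subquadratic bound for the exact
problem that holds for all distributions. Abboud et al.\ \cite{Abboud} proved
conditional quadratic hardness of the discrete $1$-center, and noted that their
result does not extend to the Euclidean medoid.

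Our estimator is assembled from known tools. Discrepancy was applied to kernel
sums by Phillips and Tai \cite{PT}. Charikar, Kapralov and Waingarten
\cite{CKW} combined it with rescaled feature maps on separated shells, an idea
we reuse. We use the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}
in the blockwise manner of kernel thinning \cite{DM,SDM}. Estimating centrality
from a nearby pivot appears in \cite{CDPW}.

The new part is the bound on the number of survivors. Our isolation lemma is
related to classical isolation and winner-gap bounds \cite{MVV,BV}, and to
anti-concentration near the boundary of a polytope \cite{Nazarov,OST}. Those
results bound the probability of one near tie. We describe the whole set of
near ties, with an arbitrarily small polynomial failure probability. The proof
uses Lindeberg's method on a soft maximum, as in \cite{Chatterjee}. Our
geometric lemma uses Schoenberg's representation of distance \cite{Schoenberg}
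and a weak form of Ball's eigenvalue bound \cite{Ball}.

\section{Balanced Sequential Elimination}

We measure running time, since $O(nd)$ exact distances already determine a
Euclidean configuration and a count of distance queries would miss the
difficulty. We work in the randomized real RAM, where arithmetic, comparisons
and square roots have unit cost. This is also the model in which brute force
takes time $O(n^2d)$. We take $\log$ to base $2$, and $\tO$ hides powers of
$\log(n/\delta)$.

The algorithm uses the following estimator, whose error shrinks as the
candidate approaches a \emph{pivot} $o$.

\begin{lemma}\label{lem:est}
Given $x_1,\dots,x_n$, a point $o\in\R^d$, $h\in[1,n]$ and $\delta\in(0,1/2]$,
one can build in time $\tO(d(n+n^2/h^2))$ a random function $\hat F_o$ that can
be evaluated in time $\tO(dn/h)$. For each fixed $x\in\R^d$, with probability at
least $1-\delta$,
\[
|\hat F_o(x)-F(x)|\le h\|x-o\| .
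\]
\end{lemma}

In each round we draw a few pivots from the surviving arms and estimate every
arm from its nearest pivot. In this way the confidence intervals adapt to the
local scale of the survivors.

\begin{algorithm}[H]
\caption{Balanced Sequential Elimination}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $\{x_i\}_{i=1}^n$, error probability $\delta$
\STATE $S_0\gets$ the set of distinct data points, \ $U\gets\infty$, \
$t_*\gets\lfloor\frac12\log n\rfloor$
\FOR{$t=0$ \TO $t_*-1$}
\STATE $h_t\gets\sqrt{n/2^t}$
\STATE draw $\lceil\log^2n\rceil$ pivots independently and uniformly from $S_t$
\STATE for each pivot $o$, build $\hat F_o$ with parameters $h_t$ and $\delta/n^2$
\STATE for each $x\in S_t$, with nearest pivot $o$, set
$r_t(x)\gets\|x-o\|$ and $\hat F(x)\gets\hat F_o(x)$
\STATE $U\gets\min\{U,\ \min_{x\in S_t}(\hat F(x)+h_tr_t(x))\}$
\STATE $S_{t+1}\gets\{x\in S_t:\hat F(x)-h_tr_t(x)\le U\}$
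\quad (if this is empty, return $x_1$)
\ENDFOR
\RETURN a minimizer of $F$ over $S_{t_*}$, found by brute force
\end{algorithmic}
\end{algorithm}

The main theorem of the paper is the following.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$ and $c\ge1$, and run Algorithm~\ref{alg} with
$\delta=n^{-c}$, where $n\ge2$ is the size of its input.
\begin{enumerate}
\item[(a)] On every input it returns a medoid with probability at least
$1-n^{-c}$.
\item[(b)] Let $y_1,\dots,y_N\in\R^d$ be arbitrary and let $0<p\le1/2$. Form the
input by deleting each $y_j$ independently with probability $p$. With
probability $1-O(N^{-c})$ the running time is $O(d^2N^{3/2+\gamma}/p)$.
\item[(c)] Let the input be $n$ independent draws from any distribution on
$\R^d$, or $n$ draws without replacement from any population of at least $2n$
points. With probability $1-O(n^{-c})$ the running time is
$O(d^2n^{3/2+\gamma})$.
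\end{enumerate}
The implied constants depend only on $\gamma$ and $c$. The algorithm does not
depend on $\gamma$ or $p$.
\end{theorem}

The probabilistic core of the proof involves no geometry, so we state it here.

\begin{lemma}[Isolation up to constant dimension]\label{lem:iso}
For $\gamma\in(0,1)$ and $c\ge1$ there are $K$ and $N_0$ such that the following
holds for $N\ge N_0$ and $h\ge N^{1/4}$. Let $X$ be a set of at most $N$
indices, with $a_x\in\R$ and $v_x\in[-1,1]^N$ for $x\in X$. Let
$z_x=a_x+\ip{v_x}{\varepsilon}$, where $\varepsilon$ is uniform on
$\{\pm1\}^N$. With probability at least $1-N^{-c}$ there is a subspace $V$ of
dimension at most $K$ such that
\[
\dist(v_x,V)\le hN^\gamma\qquad\text{for all $x$ with }\ z_x\le\min_{x'}z_{x'}+h .
\]
\end{lemma}

Both lemmas and the theorem are proved in Appendix~\ref{app:main}.

\subsection{Lower bounds}

The Orthogonal Vectors problem (OV) asks whether two sets of $n$ vectors in
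$\{0,1\}^D$ contain an orthogonal pair, one from each set. The OV hypothesis
states that this cannot be decided in randomized time
$n^{2-\epsilon}D^{O(1)}$ for any $\epsilon>0$.

\begin{theorem}\label{thm:ov}
Let $\epsilon\in(0,1)$. Suppose that an algorithm finds a Euclidean medoid of
every input, with probability at least $2/3$, in time $n^{2-\epsilon}d^{O(1)}$.
Then OV can be decided with probability at least $2/3$ in time
$n^{2-\epsilon/2}(D\log n)^{O(1)}$.
\end{theorem}

Under the OV hypothesis for the real RAM, the worst distribution is therefore
polynomially easier than the worst dataset. The reduction also works on the word
RAM, for algorithms polynomial in the bit length of the coordinates. There the
OV hypothesis follows from the randomized Strong Exponential Time Hypothesis
\cite{Williams}. The proof is in Appendix~\ref{app:ov}.

\section{Discussion}

\subsection{Gaps and correlation}

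Baharav and Tse found empirically that arms with small $\Delta_i$ tend to have
small $\rho_i$, even when they are far from the medoid. Lemma~\ref{lem:iso} is
a rigorous statement of the same kind. Near optimality forces an arm's vector to
be short once a constant number of common directions are removed. Its
consequence for sampled data, Lemma~\ref{lem:low}, uses only the triangle
inequality and holds in every metric space. Euclidean structure is needed only
to build the estimator and to turn low rank into a small number of arms.

\subsection{Clustering}

The Voronoi iteration for $k$-medoids computes medoids of clusters that depend
on the data. Our bound still applies when $k$ is fixed. The proof of
Theorem~\ref{thm:main}(b) asks of the sample only an event of probability
$1-O(N^{-c})$, where $c$ is arbitrary. The $k$-tuples of population points
define at most $kN^k$ Voronoi cells, with ties broken by index. A union bound
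covers all cells with at least $\sqrt N$ population points, and smaller cells
cost $\tO(dN)$ in any case. So each iteration takes time
$O(d^2N^{3/2+\gamma}/p)$ with high probability.

\section{Summary}

We have shown that random sampling alone makes the exact Euclidean medoid
computable in subquadratic time, with polynomial dependence on the dimension.
The result is asymptotic. The constants in our analysis grow very quickly as
$\gamma\to0$, and we make no claim about practical speed. On data with large
gaps, the bandit algorithms have better guarantees. We do not know whether the
exponent $3/2$ or the factor $d^2$ is optimal, or whether the theorem extends to
other norms.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first build the estimator and prove the isolation lemma. We then bound, from
above and from below, the distance of the survivors' matrix from low rank.
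Comparing the two bounds gives the theorem.

\subsection{Balanced reference points}

The next lemma is a version of kernel thinning \cite{ALS,DM,SDM}. We prove it
in the form that we need.

\begin{lemma}\label{lem:thin}
Let $\psi_1,\dots,\psi_m$, with $m\le n$, be vectors of norm at most $1$ in a
Hilbert space, whose inner products can be computed in time $O(d)$. Let
$0<h\le n$. In time $\tO(d(m+m^2/h^2))$ one can compute random weights
$\omega_j$, of which $\tO(1+m/h)$ are nonzero, such that for each fixed $u$,
with probability at least $1-\delta$,
\[
\Big|\sum_j(1-\omega_j)\ip{u}{\psi_j}\Big|\le h\|u\| .
\]
\end{lemma}

\begin{proof}
Let $\lambda=\lceil2\ln(4n/\delta)\rceil$. For fixed vectors $v_1,v_2,\dots$ of
norm at most $1$, define a walk by $W_0=0$ and $W_i=W_{i-1}+\varepsilon_iv_i$,
as follows. Put $\mu_i=-\ip{W_{i-1}}{v_i}/\lambda$. If $|\mu_i|\le1$, let
$\varepsilon_i$ be a random sign with mean $\mu_i$. Otherwise let
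$\varepsilon_i=\mu_i$ and call the step bad. With
$u'=u-\ip{u}{v_i}v_i/\lambda$, Hoeffding's lemma and a direct expansion give
\[
\E\big[e^{\ip{u}{W_i}}\mid W_{i-1}\big]\le e^{\ip{u'}{W_{i-1}}+\ip{u}{v_i}^2/2},
\qquad \lambda\|u'\|^2+\ip{u}{v_i}^2\le\lambda\|u\|^2 .
\]
By induction, $\E e^{\ip{u}{W_i}}\le e^{\lambda\|u\|^2/2}$ for all $u$. In
particular each step is bad with probability at most $2e^{-\lambda/2}$. A walk
of length $b$ needs $O(b^2)$ inner products.

Let $L\ge0$ be the largest integer with $L2^{L+1}\lambda\le h$. Then
$L\le\log n$ and $h=\tO(2^L)$. Initially all vectors are active, with weight
$1$. At the start of phase $\ell=0,\dots,L-1$ there are at most $m/2^\ell$
active vectors, each of weight $2^\ell$. If their number is odd, deactivate one
and leave its weight unchanged. Pair the rest, and split the pairs as evenly as
possible into $4^{L-\ell}$ blocks, ignoring empty blocks. In each block run an
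independent walk on the vectors $(\psi-\psi')/2$, one for each pair
$(\psi,\psi')$. Keep $\psi$ if its sign is $+1$, and $\psi'$ otherwise. Double
the weight of the kept vector, and deactivate the other with weight $0$. If a
step is bad, abort and return zero weights.

Phase $\ell$ changes $\sum_j\omega_j\psi_j$ by $2^{\ell+1}$ times the sum of the
endpoints of its walks. Given the earlier phases, the inner product of this
vector with $u$ is sub-Gaussian with variance proxy $4^{L+1}\lambda\|u\|^2$. Its
absolute value exceeds $2^{L+1}\lambda\|u\|$ with probability at most
$2e^{-\lambda/2}$. There are at most $m$ steps and $L$ phases, so the claimed
bound fails with probability at most $4ne^{-\lambda/2}\le\delta$. At most
$m/2^L+L$ weights are nonzero, and each phase uses $O(m+m^2/4^L)$ inner
products.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Translate so that $o=0$, and compute $F(0)$ exactly. For $x\ne0$ we must
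estimate the sum of $f_x(y)=\|x-y\|-\|y\|$ over the data points $y$.

Sort the data by norm and build a balanced binary tree on this order. Each node
is an interval $I$ of data points. The prefix $\{y:\|y\|\le4\|x\|\}$ is a
disjoint union of nodes, which we call near. Its complement is a disjoint union
of nodes, which we call far. At most $b=2(\lceil\log n\rceil+1)$ nodes are
needed in total. For each type of node we write
\begin{equation}\label{eq:feat}
f_x(y)=c_x+\ip{u_x}{\psi(y)}\quad(y\in I),\qquad
\|\psi(y)\|\le1,\quad\|u_x\|\le4\|x\|,
\end{equation}
where $\psi$ depends only on the node and the type.

\emph{Near nodes.} Let $\varrho=\max_{y\in I}\|y\|\le4\|x\|$. If $\varrho=0$,
then $f_x=\|x\|$ on $I$. Otherwise we use the fact that
$\frac12(\|x\|+\|y\|-\|x-y\|)$ is a positive semidefinite kernel
\cite{Schoenberg}. Its feature map $\phi$ has $\|\phi(x)\|^2=\|x\|$. Take
$c_x=\|x\|$, $\psi(y)=\phi(y)/\sqrt\varrho$ and $u_x=-2\sqrt\varrho\,\phi(x)$.

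\emph{Far nodes.} Let $\varrho=\min_{y\in I}\|y\|>4\|x\|$. Define in $\R^{d+1}$
\[
\tilde x=3\Big(\frac{x}{\varrho},\frac{\|x\|^2}{\varrho^2}\Big),\qquad
\tilde y=\frac{1}{3\|y\|^2}\big(2\varrho y,-\varrho^2\big).
\]
Then $\|\tilde x\|\le4\|x\|/\varrho<1$ and $\|\tilde y\|\le\varrho/\|y\|\le1$,
and
\[
f_x(y)=-\|y\|\Big(1-\sqrt{1-\ip{\tilde x}{\tilde y}}\Big).
\]
The power series of $1-\sqrt{1-t}$ has nonnegative coefficients. So
$1-\sqrt{1-\ip{\cdot}{\cdot}}$ is a positive semidefinite kernel on the unit
ball, and its feature map $\phi'$ satisfies $\|\phi'(v)\|\le\|v\|$. Take
$c_x=0$, $\psi(y)=(\|y\|/\varrho)\phi'(\tilde y)$ and
$u_x=-\varrho\,\phi'(\tilde x)$.

In both cases all inner products can be computed in time $O(d)$. Apply
Lemma~\ref{lem:thin} to every node and each type with $\varrho>0$, using
parameters $h/(4b)$ and $\delta/b$. Since $\sum_I|I|=O(n\log n)$ and
$\sum_I|I|^2=O(n^2)$, this takes the stated time. Define $\hat F_o(x)$ as
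$F(0)$ plus the sum, over the near and far nodes of $x$, of
$|I|c_x+\sum_{y\in I}\omega_y\ip{u_x}{\psi(y)}$. By \eqref{eq:feat} and a union
bound, its error is at most $h\|x\|$ with probability at least $1-\delta$.
\end{proof}

\subsection{The isolation lemma}

We use the notation of Lemma~\ref{lem:iso}. The following step says that a
constant number of new directions reduces the typical distance from $R$ to
about $\sqrt{hR}$.

\begin{lemma}\label{lem:step}
Let $k\ge1$, and let $N$ be sufficiently large in terms of $k$. Fix a subspace
$V$, a number $R\ge1$, and a nonempty set $Y\subseteq X$ with
$\dist(v_x,V)\le R$ for $x\in Y$. Let $\pi(x)\propto e^{-z_x/h}$ be the Gibbs
distribution on $Y$. With probability at least $1-C_kN^{1-k\gamma/4}$, one can
adjoin at most $k$ of the $v_x$ to $V$ to span a subspace $V'$ with
\[
\E_{x\sim\pi}\dist(v_x,V')^2\le hRN^{\gamma/4}.
\]
\end{lemma}

\begin{proof}
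Let $u_x$ be the projection of $v_x$ onto $V^\perp$. For $g\in\R^N$ let
$\pi_g(x)\propto\exp(-(a_x+\ip{v_x}{g})/h)$ on $Y$, so that
$\pi=\pi_\varepsilon$. Let $\bar u(g)$ and $\Sigma(g)$ be the mean and
covariance of $u_x$ under $\pi_g$. Put $\Phi_0=1$ and
\[
\Phi_j(g)=\E_{x_0,\dots,x_j\sim\pi_g}
\det\mathrm{Gram}(u_{x_1}-u_{x_0},\dots,u_{x_j}-u_{x_0}),
\]
where the $x_i$ are independent. By the Cauchy--Binet formula,
$\Phi_k=(k+1)!\,e_k(\Sigma)$, where $e_k$ is the $k$th elementary symmetric
function of the eigenvalues.

\emph{Gaussian noise.} Suppose first that the noise is standard Gaussian.
Condition on its component in $V$, absorb this into the $a_x$, and regard $g$ as
a standard Gaussian in $V^\perp$. The map $g\mapsto g-\bar u(g)/R$ is the
gradient of the strongly convex function
\[
\frac{\|g\|^2}{2}+\frac hR\ln\sum_{x\in Y}e^{-(a_x+\ip{u_x}{g})/h}.
\]
It is therefore injective, and its Jacobian matrix is $I+\Sigma/(hR)$. Changing
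variables in the Gaussian integral gives
\[
\E\left[\det\Big(I+\frac{\Sigma}{hR}\Big)
\exp\Big(\frac{\ip{g}{\bar u}}{R}-\frac{\|\bar u\|^2}{2R^2}\Big)\right]\le1 .
\]
Except with probability $Ne^{-(\ln N)^2/2}$, we have $\ip{g}{u_x}\ge-R\ln N$ for
all $x\in Y$. On that event the exponential factor is at least $1/(\sqrt eN)$.
We always have $e_k(\Sigma)\le(hR)^k\det(I+\Sigma/(hR))$ and
$e_k(\Sigma)\le(\operatorname{tr}\Sigma)^k\le N^k$. Hence
\begin{equation}\label{eq:gauss}
\E\,e_k(\Sigma(g))\le\sqrt eN(hR)^k+N^{k+1}e^{-(\ln N)^2/2}\le2N(hR)^k .
\end{equation}

\emph{Random signs.} The function $\Phi_k$ is a nonnegative linear combination
of functions $\varphi(g)=\prod_{i=0}^k\pi_g(x_i)$. Fix all coordinates but one,
and write $\varphi(t)$ for the resulting function of that coordinate. We have
$|(\ln\varphi)'|\le2(k+1)/h$. For $2\le\ell\le4$, the $\ell$th derivative of
$\ln\varphi$ is $\pm(k+1)$ times a cumulant of a variable bounded by $1/h$, so
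it is $O_k(h^{-\ell})$. It follows that
\[
|\varphi^{(4)}(t)|\le O_k(h^{-4})\,\varphi(t),\qquad
e^{-2(k+1)|t|}\le\varphi(t)/\varphi(0)\le e^{2(k+1)|t|}.
\]
A uniform sign and a standard Gaussian have the same first three moments. By
Taylor's theorem at $0$, the two expectations of $\varphi$ differ by
$O_k(h^{-4})\varphi(0)$, and the Gaussian expectation is
$\Omega_k(\varphi(0))$. So replacing one Gaussian coordinate by a sign
multiplies $\E\varphi$ by at most $1+O_k(h^{-4})$. Since $h^4\ge N$, replacing
all $N$ coordinates costs a factor $O_k(1)$. With \eqref{eq:gauss}, this gives
$\E\Phi_k(\varepsilon)\le C_kN(hR)^k$.

\emph{Choosing the vectors.} Let $\vartheta=hRN^{\gamma/4}$. By Markov's
inequality, $\Phi_k(\varepsilon)\le\vartheta^k$ with the stated probability. In
that case there are $j<k$ and $x_0,\dots,x_j\in Y$ with
\[
\E_{x\sim\pi}\dist\big(u_x,\mathrm{aff}(u_{x_0},\dots,u_{x_j})\big)^2\le\vartheta .
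\]
Indeed, otherwise the base-times-height formula would give
$\Phi_{j+1}>\vartheta\Phi_j$ for every $j<k$. Adjoin $v_{x_0},\dots,v_{x_j}$ to
$V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $L=\lceil4/\gamma\rceil$ and $R_i=hN^{\gamma+i\gamma/8}$, so that
$R_L\ge\sqrt N\ge\|v_x\|$. For a subspace $V$ and $1\le i\le L$, let
$Y_i(V)=\{x:R_{i-1}<\dist(v_x,V)\le R_i\}$. Define the potential
\[
\Psi(V)=\sum_{x:\ \dist(v_x,V)>R_0}e^{-(z_x-\min z)/h}\dist(v_x,V)^2 .
\]
Set $K_0=0$, $k_t=\lceil4(K_t+c+2)/\gamma\rceil$ and $K_{t+1}=K_t+Lk_t$.

For each $0\le t\le L$, each $V$ spanned by at most $K_t$ of the $v_x$, and each
nonempty $Y_i(V)$, apply Lemma~\ref{lem:step} with $k=k_t$ and $R=R_i$. These
subspaces and sets do not depend on $\varepsilon$, and there are at most
$(N+1)^{K_t}$ subspaces for each $t$. So all the applications succeed with
probability $1-O(N^{-c-1})$. Assume that they do.

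Let $V$ be spanned by at most $K_t$ of the $v_x$. Adjoin the vectors supplied
for all the classes $Y_i(V)$, obtaining a subspace $V'$ spanned by at most
$K_{t+1}$ of the $v_x$. Since $hR_iN^{\gamma/4}\le N^{-\gamma/2}R_{i-1}^2$, the
contribution of each class to the potential shrinks by a factor
$N^{-\gamma/2}$. Thus $\Psi(V')\le N^{-\gamma/2}\Psi(V)$.

We start with $\Psi(\{0\})\le N^2$. After $L+1$ steps we have a subspace $V$ of
dimension at most $K=K_{L+1}$ with $\Psi(V)\le N^{-\gamma/2}<1/e$. An index with
$z_x\le\min z+h$ and $\dist(v_x,V)>R_0=hN^\gamma$ would alone contribute more
than $1/e$, so there is none.
\end{proof}

\subsection{Nearly optimal arms are close to low rank}

\begin{defn}
For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
\[
\tail_K(M)=\sum_{k>K}\sigma_k^2=\min_{\operatorname{rank}M'\le K}\|M-M'\|_F^2 .
\]
For $o\in\R^d$ and $r\ge0$, let
\[
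w(x)=\|x-o\|+r,\qquad M^{o,r}(x,y)=\frac{\|x-y\|-\|o-y\|}{w(x)},\qquad
z^{o,r}(x)=\frac{F(x)-F(o)}{w(x)},
\]
with $0/0=0$. For a finite set $S$, write $M^{o,r}_S$ for the $S\times S$ matrix
of values of $M^{o,r}$.
\end{defn}

The triangle inequality gives $|M^{o,r}|\le1$. Also, $z^{o,r}(x)$ is the sum of
$M^{o,r}(x,y)$ over the data points $y$.

\begin{lemma}\label{lem:low}
For $\gamma\in(0,1)$ and $c\ge1$ there is $K$ such that, in the setting of
Theorem~\ref{thm:main}(b) with $N$ sufficiently large, the following holds with
probability at least $1-N^{-c}$. Let $o=y_i$ and $r=\|y_i-y_j\|$ for any $i,j$,
and let $H\in[N^{1/4},N]$ be any integer. Let $S$ be any set of $s\ge1$ distinct
kept points on which $z^{o,r}$ is within $H$ of its minimum over all kept
points. Then
\[
\tail_K(M^{o,r}_S)\le\frac{21\,sH^2N^{2\gamma}}{p}+\frac{6Ks^{3/2}}{\sqrt p}.
\]
\end{lemma}

\begin{proof}
The deletions determine both the candidates and the noise. We separate these
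two roles with auxiliary labels. Independently put each index in a set $B$ with
probability $p$, and in a set $A$ otherwise. Keep an index of $B$ with
probability $1/2$, and an index of $A$ with probability $(1-3p/2)/(1-p)$. Each
index is then kept with probability $1-p$, as required. Given the kept set, the
labels are independent, and a kept index lies in $B$ with probability
$q=p/(2(1-p))\in[p/2,1/2]$.

Fix $(o,r,H)$. Condition on the labels and on the set $X$ of kept indices in
$A$. For $i\in X$ we have $z^{o,r}(y_i)=a_i+\ip{v_i}{\varepsilon}$ with $a_i$
fixed and $\varepsilon$ uniform. Here $v_i(j)=\frac12M^{o,r}(y_i,y_j)$ for
$j\in B$, and $v_i(j)=0$ otherwise. Apply Lemma~\ref{lem:iso} with $h=H$ and
failure exponent $c+5$, and let $K$ be its constant. Let $\mathcal E$ be the
event that its conclusion holds for all of the at most $N^3$ triples $(o,r,H)$.
Then $\Pr(\mathcal E^c)\le N^{-c-2}$. By Markov's inequality, with probability
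at least $1-N^{-c}$ the kept set satisfies
$\Pr(\mathcal E^c\mid\text{kept set})\le N^{-2}$.

Fix such a kept set, a triple, and a set $S$ as in the statement. Represent each
point of $S$ by one kept index. Only the labels are now random. Write
$M=M^{o,r}_S$, let $Q$ be the diagonal indicator matrix of $S\cap B$, and put
$W=(I-Q)MQ$. Every index of $S\cap A$ is within $H$ of the minimum over $X$. So
on $\mathcal E$ the rows of $W$ lie within $2HN^\gamma$ of a subspace of
dimension at most $K$. Since always $\tail_K(W)\le N^2$, we obtain
\begin{equation}\label{eq:up}
\E\tail_K(W)\le4sH^2N^{2\gamma}+1 .
\end{equation}

Next we compare $W$ with $M$. Let $e=\|M(Q-qI)M^\top\|_F$ and
$e'=\|M^\top(Q-qI)M\|_F$. The diagonal entries of $Q-qI$ are independent and
centered, and the rows and columns of $M$ have norm at most $\sqrt s$. Hence
$\E e^2\le qs^3$, and likewise for $e'$. The matrices $(I-Q)MM^\top(I-Q)$ and
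$M^\top(I-Q)M$ have the same eigenvalues, so two applications of Weyl's
inequality give
\[
\sigma_k(W)^2\le q\,\lambda_k\big(M^\top(I-Q)M\big)+e
\le q(1-q)\sigma_k(M)^2+e+e' .
\]
Counting off-diagonal entries gives $\E\|W\|_F^2\ge q(1-q)(\|M\|_F^2-s)$.
Therefore
\[
\E\tail_K(W)\ge q(1-q)\big(\tail_K(M)-s\big)-2K\sqrt q\,s^{3/2}.
\]
Combining this with \eqref{eq:up} and $q(1-q)\ge q/2\ge p/4$ proves the lemma.
\end{proof}

\subsection{Euclidean distances are far from low rank}

\begin{lemma}\label{lem:geo}
For every $K$ there are $\alpha,\beta>0$ with the following property in every
dimension $d$. Let $S\subset\R^d$ consist of $s\ge1/\alpha$ distinct points.
For each $x\in S$ let $r(x)\ge0$ be such that the open ball of radius $r(x)$
about $x$ contains fewer than $\alpha s$ points of $S$. Then some $o\in S$
satisfies
\[
\tail_K\big(M^{o,r(o)}_S\big)\ge\beta s^2/d .
\]
\end{lemma}

\begin{proof}
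We use three elementary facts about a matrix $M$.
\begin{enumerate}
\item[(i)] Passing to a submatrix does not increase $\tail_K$. Multiplying by a
matrix of operator norm $b$ multiplies $\tail_K$ by at most $b^2$.
\item[(ii)] If $M'-M$ has rank at most one, then
$\tail_{K+1}(M')\le\tail_K(M)$.
\item[(iii)] Let $E_1,\dots,E_m$ be disjoint index sets of size at least $u$,
and let $\bar M$ be the $m\times m$ matrix of averages of $M$ over the blocks
$E_i\times E_j$. Then $\tail_K(M)\ge u^2\tail_K(\bar M)$. This follows from
Jensen's inequality, since block averaging does not increase rank.
\end{enumerate}

Set $m=K+3$, $\eta=\frac14(4m)^{-m}$ and $\alpha=\frac12(2m)^{-2m}$. Let
$T_0=S$. For $j<2m$, let $T_{j+1}$ be a subset of $T_j$ of size
$\lceil|T_j|/(2m)\rceil$ with the smallest possible diameter. Write $D_j$ for
the diameter of $T_j$. By minimality,
\begin{equation}\label{eq:spread}
\text{a subset of $T_j$ of diameter less than $D_{j+1}$ has fewer than
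$|T_j|/(2m)$ points.}
\end{equation}
We have $|T_{2m}|\ge2\alpha s\ge2$, so every $D_j$ is positive. Choose any
$o\in T_{2m}$, translate it to the origin, and write $M=M^{o,r(o)}_S$. The
hypothesis on $r$ gives $r(o)\le D_{2m}$.

\medskip\noindent
\emph{Case 1: $D_{j+1}<\eta D_j$ for all $j<2m$.}
For $0\le i<m$ let $E_i=\{x\in T_{2i}:\|x\|\ge D_{2i+1}/2\}$. By
\eqref{eq:spread}, $|E_i|\ge|T_{2i}|/2\ge\alpha s$. If $x\in E_i$ and
$y\in E_j$ with $j>i$, then $\|y\|\le D_{2i+2}<2\eta\|x\|$. In particular the
$E_i$ are disjoint. In the same way $r(o)\le\|x\|$, so $w(x)\le2\|x\|$. On the
union of the $E_i$ define
\[
G(x,y)=\frac{\|x\|+\|y\|-\|x-y\|}{\|x\|}=1-\frac{w(x)}{\|x\|}M(x,y).
\]
By (i) and (ii), $\tail_{K+1}(G)\le4\tail_K(M)$.

The triangle inequality gives $0\le G(x,y)\le2\min\{1,\|y\|/\|x\|\}$. So the
block averages satisfy $0\le\bar G_{ij}\le2$, and $\bar G_{ij}\le4\eta$ for
$j>i$. Moreover,
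\[
G(x,y)+G(y,x)\ge\frac{(\|x\|+\|y\|)^2-\|x-y\|^2}{2\|x\|\|y\|}
=1+\Big\langle\frac{x}{\|x\|},\frac{y}{\|y\|}\Big\rangle .
\]
The last inner product has nonnegative average over $E_i\times E_i$, so
$\bar G_{ii}\ge1/2$.

The lower triangular part of $\bar G$ thus has determinant at least $2^{-m}$ and
operator norm at most $2m$. Its least singular value is at least
$2^{-m}(2m)^{1-m}=8m\eta$. The rest of $\bar G$ has norm at most $4m\eta$, so
$\sigma_m(\bar G)\ge4m\eta$. By (iii),
$\tail_{K+1}(G)\ge(4m\eta\alpha s)^2$, which suffices.

\medskip\noindent
\emph{Case 2: $D_{j+1}\ge\eta D_j$ for some $j<2m$.}
Let $T=T_j$ and $t=|T|\ge\alpha s$. Rescale so that $D_j=1$, which leaves $M$
unchanged. On $T$ we have $\|x\|\le1$ and $w(x)\le2$. Let $Z$ be the distance
matrix of $T$. Since $Z(x,y)=w(x)M(x,y)+\|y\|$, we have
$\tail_{K+1}(Z)\le4\tail_K(M)$. It remains to show that
$\tail_{K+1}(Z)=\Omega_K(t^2/d)$.

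We use the identity
$\|v\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\tau\|v\|^2})\tau^{-3/2}d\tau$. For
$b\in\R^T$ with $\sum_xb_x=0$ it gives
\begin{equation}\label{eq:sch}
-b^\top Zb=\frac1{2\sqrt\pi}\int_0^\infty b^\top G_\tau b\;\tau^{-3/2}d\tau,
\qquad G_\tau(x,y)=e^{-\tau\|x-y\|^2}.
\end{equation}
Each $G_\tau$ is positive semidefinite. Put
$\lambda=\eta/(4\sqrt{\pi\ln(2m)})$ and $\zeta=\lambda/(16m)$. Let $X$ be the
$t\times d$ matrix whose rows are the points of $T$.

\medskip\noindent
\emph{Case 2a: $\tail_{K+2}(X)\ge\zeta^2t/4$.}
Write $G_\tau(x,y)=e^{-\tau\|x\|^2}e^{-\tau\|y\|^2}\sum_k(2\tau\ip xy)^k/k!$.
Every term is a positive semidefinite kernel. In \eqref{eq:sch}, keep only the
term $k=1$ and the range $\tau\le1$. By Jensen's inequality,
\[
-b^\top Zb\ge\frac1{\sqrt\pi}\int_0^1\Big\|\sum_xb_xe^{-\tau\|x\|^2}x\Big\|^2d\tau
\ge\frac12\Big\|\sum_xb_xg(x)x\Big\|^2 ,
\]
where $g(x)=\int_0^1e^{-\tau\|x\|^2}d\tau\in[1/e,1]$. Let $Y$ have rows
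$g(x)x$, and let $\Pi$ be the orthogonal projection onto vectors with zero sum.
We have shown that $-\Pi Z\Pi\succeq\frac12\Pi YY^\top\Pi$. Since $\Pi Y$ has
rank at most $d$, the Cauchy--Schwarz inequality, (i) and (ii) give
\[
\tail_{K+1}(Z)\ge\frac14\sum_{k>K+1}\sigma_k(\Pi Y)^4
\ge\frac{\tail_{K+1}(\Pi Y)^2}{4d}
\ge\frac{\tail_{K+2}(X)^2}{4e^4d}\ge\frac{\zeta^4t^2}{64e^4d}.
\]

\medskip\noindent
\emph{Case 2b: $\tail_{K+2}(X)<\zeta^2t/4$.}
At least $3t/4$ points of $T$ lie within $\zeta$ of one subspace of dimension at
most $K+2$. A $\zeta$-net of its unit ball partitions these points into at most
$\nu=(3/\zeta)^{K+2}$ cells of diameter at most $4\zeta$. Discard the cells with
fewer than $t/(4\nu)$ points. At least $t/2$ points remain.

By \eqref{eq:spread}, an open ball of radius $\eta/2$ contains fewer than
$t/(2m)$ points of $T$. So we can greedily choose $m$ of the remaining points at
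mutual distances at least $\eta/2$. They lie in distinct cells, because
$4\zeta<\eta/2$. Let $Z_0$ be their distance matrix.

For $\tau\ge4\ln(2m)/\eta^2$, the restriction of $G_\tau$ to these $m$ points
has off-diagonal entries at most $1/(2m)$, and so it is $\succeq I/2$.
Integrating over this range in \eqref{eq:sch} gives
$-b^\top Z_0b\ge\lambda\|b\|^2$ for all $b$ with zero sum. Thus
$\sigma_{m-1}(Z_0)\ge\lambda$. The matrix $\bar Z$ of block averages over the
$m$ cells differs from $Z_0$ by at most $8\zeta$ in each entry, and hence by at
most $\lambda/2$ in operator norm. Since $m-1=K+2$, fact (iii) gives
$\tail_{K+1}(Z)\ge(t\lambda/(8\nu))^2$.

All constants depend only on $K$, which completes the proof.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The algorithm makes at most $n^2$ estimates. Each estimator uses fresh
randomness, drawn after $S_t$ and the pivots are fixed. So with probability at
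least $1-\delta$, all estimates satisfy $|\hat F(x)-F(x)|\le h_tr_t(x)$. On this
event $U\ge\min_iF(x_i)$ throughout, and no medoid is ever eliminated.

(b) We may assume that $N$ is large. Apply Lemma~\ref{lem:low} with $\gamma/3$
in place of $\gamma$ to obtain $K$, and take $\alpha,\beta$ from
Lemma~\ref{lem:geo}. With probability $1-O(N^{-c})$, all of the following hold:
\begin{itemize}
\item $n\ge N/4$, and the conclusion of Lemma~\ref{lem:low} holds;
\item all estimates are accurate, as in (a);
\item for all $t$ and $x\in S_t$, the open ball of radius $r_t(x)$ about $x$
contains fewer than $\alpha|S_t|/2$ points of $S_t$.
\end{itemize}
For the last item, note that the pivots miss the $\lceil\alpha|S_t|/2\rceil$
points of $S_t$ nearest to $x$ with probability at most
$\exp(-\frac\alpha2\log^2n)$.

We claim that on these events, for a constant $C=C(\gamma,c)\ge1$,
\begin{equation}\label{eq:round}
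|S_{t+1}|\le\max\big\{|S_t|/2,\ \ Cd\,h_t^2N^{2\gamma/3}/p\big\}.
\end{equation}
Write $h=h_t$ and $s=|S_{t+1}|$. Since $h^2\ge\sqrt n$, the claim is trivial if
$d>h^2$. So assume that $d\le h^2$, $s>|S_t|/2$ and $s\ge1/\alpha$.

For every data point $x$, let $r(x)$ be its distance to the pivots of round $t$.
Let $U$ have its value at the end of that round. Then
\[
F(x)\ge U-2hr(x)\ \text{ for all data points }x,\qquad
F(x)\le U+2hr(x)\ \text{ for }x\in S_{t+1}.
\]
The second inequality follows from the survival rule. For $x\in S_t$, the first
follows from $U\le\hat F(x)+hr(x)$. A point eliminated earlier has $F(x)>U$,
because $U$ never increases.

The set $S_{t+1}$ and the function $r$ satisfy the hypotheses of
Lemma~\ref{lem:geo}. Let $o\in S_{t+1}$ be the point that it provides. Both
$r(x)$ and $r(o)$ are at most $w(x)=\|x-o\|+r(o)$. Hence $z^{o,r(o)}\ge-4h$ on
all data points, and $z^{o,r(o)}\le4h$ on $S_{t+1}$. The radius $r(o)$ is the
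distance from $o$ to a data point, and $H=\lceil8h\rceil$ lies in
$[N^{1/4},N]$. So Lemma~\ref{lem:low} applies, and
\[
\frac{\beta s^2}{d}\le\tail_K\big(M^{o,r(o)}_{S_{t+1}}\big)
\le\frac{21\,sH^2N^{2\gamma/3}}{p}+\frac{6Ks^{3/2}}{\sqrt p}.
\]
It follows that $s=O\big((dh^2N^{2\gamma/3}+d^2)/p\big)$. As $d\le h^2$, this
proves \eqref{eq:round}.

Put $\Lambda=2CdN^{2\gamma/3}/p$. By \eqref{eq:round} and induction,
$|S_t|\le\Lambda n/2^t$ for all $t\le t_*$. By Lemma~\ref{lem:est}, round $t$
takes time
\[
\tO\Big(dn+\frac{dn^2}{h_t^2}+\Lambda h_t^2\cdot\frac{dn}{h_t}\Big)
=\tO(\Lambda dn^{3/2}),
\]
since $n^{1/4}\le h_t\le n^{1/2}$. The last step evaluates at most
$2\Lambda\sqrt n$ arms at cost $O(dn)$ each. Forming $S_0$ by sorting costs
$\tO(dn)$. The total is $\tO(\Lambda dn^{3/2})=O(d^2N^{3/2+\gamma}/p)$.

(c) Draw $N=2n$ points in the stated manner, and delete each with probability
$1/2$. Exactly $n$ points remain with probability at least $1/(2n+1)$.
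Conditioned on this event, they have the required distribution. The argument for
(b) bounds the failure probability of the events about the sample by
$O(N^{-c-1})$ if Lemma~\ref{lem:low} is used with $c+1$. After conditioning,
this becomes $O(n^{-c})$. The events about the algorithm's own randomness have
probability $1-O(n^{-c})$ on every input.
\end{proof}

\section{Lower bounds}\label{app:ov}

We prove Theorem~\ref{thm:ov}. The idea is to combine several shifted copies of
the distance function so that they detect a single value of an inner product.
Related matrix inversions are used to prove hardness of kernel sums in
\cite{ACSS}. Here we must also cancel the distances between candidates, since a
medoid algorithm reveals only a minimizer.

Let $A,B\subseteq\{0,1\}^D$ with $|A|\le|B|=n$. We construct $O(nD)$ points in
dimension $D^2+D+5$ such that every medoid identifies an $a\in A$ that maximizes
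\[
\mathrm{orth}(a)=|\{b\in B:\ip ab=0\}| .
\]
The last two coordinates are zero except at the anchors defined below, and we
omit them from the notation. Put $\kappa=1/(100D)$ and $\tau=\kappa^2$.

\paragraph{Candidates.}
Let $s_0=\sqrt{1.01}$. For $a\in A$ and a parameter $s_a\in[s_0-0.01,s_0]$, to
be chosen later, define
\[
x_a=(\kappa a,\ \kappa\,a\otimes a,\ u_a,\ w_a,\ 0),\qquad u_a=(s_0^2-s_a^2)/2,
\]
where $w_a>0$ is chosen so that $\|x_a\|=0.1$. We have $0\le u_a\le0.011$ and
$w_a\ge0.09$, so $x_a$ is a $2$-Lipschitz function of $s_a$. The unit vector
$g=(0,0,1,0,0)$ satisfies $\|x_a-g\|=s_a$.

\paragraph{Detecting orthogonality.}
For $0\le\ell\le D$ let $q_\ell(t)=1+\tau(t+\ell)$. The Cauchy matrix
$(1/q_\ell(t))_{0\le t,\ell\le D}$ is invertible. So we can compute rationals
$c_\ell$ with $D^{O(1)}$ bits such that
\[
\sum_{\ell=0}^D\frac{c_\ell}{q_\ell(t)}=-\mathbf 1\{t=0\}\qquad(t=0,\dots,D).
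\]
Let $\eta=1/(1000\,n(1+\sum_\ell c_\ell^2))$. Consider the $2(D+1)$ quadratic
polynomials $q_\ell^2+2\eta c_\ell$ and $(2-q_\ell)^2$. For each such polynomial
$Q(t)=Q_0+Q_1t+Q_2t^2$ and each $b\in B$, include the point
\[
y_{b,Q}=\Big(-\frac{Q_1}{2\kappa}b,\ -\frac{Q_2}{2\kappa}b\otimes b,\ 0,\ 0,\ w_{b,Q}\Big),
\]
with $w_{b,Q}$ chosen so that $\|y_{b,Q}\|^2=Q_0-0.01$. This is possible because
$|Q_0-1|\le0.01$ and the first two blocks together have norm at most $0.02$.
Then $\|x_a-y_{b,Q}\|^2=Q(\ip ab)$, whatever the value of $s_a$. For
$0\le t\le D$, Taylor's theorem gives
\[
\Big|\sqrt{q_\ell^2+2\eta c_\ell}-q_\ell-\eta c_\ell/q_\ell\Big|\le\eta^2c_\ell^2 .
\]
Summing over $b$ and $Q$, we obtain
\begin{equation}\label{eq:signal}
\Big|\sum_{b,Q}\|x_a-y_{b,Q}\|-2(D+1)n+\eta\,\mathrm{orth}(a)\Big|\le\eta/1000 .
\end{equation}

\paragraph{Cancelling distances between candidates.}
Include $m=20|A|$ copies of $g$. Consider the map
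\[
(s_a)_{a\in A}\mapsto\Big(s_0-\frac1m\sum_{a'\in A}\|x_a-x_{a'}\|\Big)_{a\in A}.
\]
It preserves $[s_0-0.01,s_0]^A$, and in the maximum norm it is Lipschitz with
constant $4|A|/m=1/5$. After $O(\log(m/\eta))$ iterations we have parameters
such that, for every $a$,
\begin{equation}\label{eq:cancel}
\Big|m\|x_a-g\|+\sum_{a'\in A}\|x_a-x_{a'}\|-ms_0\Big|\le\eta/10 .
\end{equation}
This takes time $|A|^2(D\log n)^{O(1)}$.

\paragraph{Anchors.}
Let $n_0$ be the number of points so far. Add $W=2n_0$ copies of each of the
four signed unit vectors in the last two coordinates. These anchors contribute
the same amount, $4W\sqrt{1.01}<4.02W$, to every $F(x_a)$. The other points have
norm at most $1.1$, so they contribute at most $1.2n_0=0.6W$. Hence
$F(x_a)<4.62W$. At an anchor, $F\ge(2+2\sqrt2)W>4.8W$. The points $g$ and
$y_{b,Q}$ have norm at least $0.9$, so there $F>5W$. Every medoid is therefore a
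candidate. By \eqref{eq:signal} and \eqref{eq:cancel}, the numbers
$F(x_a)+\eta\,\mathrm{orth}(a)$ are all within $\eta/8$ of a common value. Thus
every medoid maximizes $\mathrm{orth}(a)$.

\paragraph{The reduction.}
Given an OV instance, split its first set into $O(n^{\epsilon/2})$ groups of
size at most $\lceil n^{1-\epsilon/2}\rceil$. For each group $A$, build the
dataset above, run the medoid algorithm, and test the returned vector against
all of $B$. Each group costs $n^{2-\epsilon}(D\log n)^{O(1)}$. We never report
a false pair, and if an orthogonal pair exists we find one with probability at
least $2/3$. This proves Theorem~\ref{thm:ov}.

Finally, $\log(1/\eta)=(D\log n)^{O(1)}$, and a contraction does not amplify
rounding errors. So the construction can be carried out with
$(D\log n)^{O(1)}$ bits of precision while changing each value of $F$ by less
than $\eta/8$. This gives the word RAM version. \qed

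\end{document}
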